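# Equilibrium-Independent Output Feedback for Globally Lipschitz Nonlinear Systems: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one output-feedback controller can give a nonlinear plant a finite $\mathcal L_2$-gain with respect to all of its target equilibria. The constant references and loads that select the equilibrium are unknown, and no scheduling variable is measured. The plant is globally Lipschitz and has no direct feedthrough, but it may be unstable and non-minimum phase. Controllers are general causal maps, and the gain is taken from disturbances on all states and measurements to the state and the input. We prove that such a controller exists if and only if each equilibrium can be controlled with a uniform gain when it is known, and a non-resonance condition holds. As a consequence, Jacobian versions of Davison's three conditions suffice for global offset-free control, even in a case where no smooth time-invariant controller works. We also characterize the nonlinearities for which the gain bound can always be made free of bias at equilibrium and combined with uniform exponential stability. They include all Lipschitz semialgebraic maps and their compositions with $\sin$ and $\tanh$, but not all smooth maps. The controllers are switching controllers, and their gain is not optimized.

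## I. Introduction

A controller that tracks set points and rejects constant loads must work around an equilibrium that it does not know. For linear plants this causes no difficulty. All equilibria have the same error dynamics, and stabilizability, detectability and the absence of a zero at the origin suffice for offset-free control [5]. For nonlinear plants, each load produces different error dynamics. This motivates equilibrium-independent dissipativity [2], [3] and much of gain scheduling [4].

Koelewijn, Weiland and Tóth [1] pose the corresponding synthesis problem under the name *Universal Shifted* (US) stability and performance. They ask what is needed to achieve these properties without knowledge of the equilibrium. Their design applies *Linear Parameter-Varying* (LPV) synthesis to the time-differentiated dynamics. It requires a measured scheduling variable, and its gain bound rests on a conjecture. For controllers that see only the output, they propose stabilizability and detectability of the Jacobians as a sufficient condition for US stability [1, Prop. 2]. In this paper, we answer the existence question for such controllers.

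The closest nonlinear results come from integral control. They assume minimum phase [6], give semiglobal guarantees under small perturbations [7], or start from a plant that is stable or can be made contractive [8], [9]. The global designs in [10] use one smooth controller that makes the loop convergent. As we will see, such a controller need not exist, even for a plant with two states.

A second line of work switches between candidate controllers [11], [12]. Its nonlinear versions treat finite or compact families of models [13], [14], [17], and bounds on the $\mathcal L_2$-gain are available for families of linear models [15], [16]. Our setting differs in that the constant inputs are unbounded and unidentifiable, and the gain must be linear at every amplitude. Moreover, the shifted plants generally do not form a compact family in the sector norm, so no finite set of small-gain neighborhoods covers them. Feedback has hard limits for such families. In discrete time, it cannot stabilize all Lipschitz nonlinearities above a critical constant [18], [19].

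For globally Lipschitz plants without direct feedthrough, our contributions are the following.

- **C1:** We give a necessary and sufficient condition for a finite US $\mathcal L_2$-gain by causal output feedback (Theorem 1). It reduces the problem to single-equilibrium problems and one non-resonance inequality.
- **C2:** We deduce a global nonlinear version of Davison's theorem, with conditions on the Jacobians only (Corollary 1). An example shows that smooth time-invariant controllers are not enough.
- **C3:** We identify exactly the nonlinearities for which these conditions always yield a gain bound without bias at equilibrium, together with uniform exponential stability (Theorems 2 and 3).

The main idea is that the shifted plants do form a precompact family at each fixed amplitude. We therefore run a separate search at every dyadic amplitude, and the costs of these searches add up as a geometric series. The construction combines this idea with pre-routed switching [11], norm estimators [20] and zooming [21].

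Section II states the problem, and Section III gives the solvability conditions. Section IV constructs the controller. Section V treats stability and bias, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|_T$ and $\|\cdot\|_I$ are the $\mathcal L_2$-norms on $[0,T]$ and on an interval $I$. $\mathcal L_{2e}$ is the space of locally square-integrable signals. We write $\operatorname{He}(A)=A+A^\top$ and $\Delta_a\varphi(\xi)=\varphi(a+\xi)-\varphi(a)$. The letter $C$ denotes constants that may change from line to line, but never depend on the equilibrium, the trajectory or the horizon.

## II. Universal Shifted Performance by Output Feedback

### A. Nonlinear system

We consider plants
$$\dot x=f(x,u,w)+d_x,\qquad y=h(x,w)+d_y, \tag{1}$$
with state $x\in\mathbb R^{n_x}$, control input $u\in\mathbb R^{n_u}$ and measurement $y\in\mathbb R^{n_y}$. The input $w\in\mathbb R^{n_w}$ contains references and loads, and $d=(d_x,d_y)$ is a disturbance. The following assumption holds throughout.

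**Assumption 1.** The map $F=(f,h)$ is globally Lipschitz with constant $L\ge1$.

Let $\mathscr W\subseteq\mathbb R^{n_w}$ be any nonempty set of constant inputs. For each $\theta\in\mathscr W$, fix a target equilibrium $z_\theta=(x_\theta,u_\theta)$ with $f(x_\theta,u_\theta,\theta)=0$. No regularity in $\theta$ is assumed. Put
$$y_\theta=h(x_\theta,\theta),\qquad s_\theta=(u_\theta,y_\theta),\qquad a_\theta=(x_\theta,u_\theta,\theta),\qquad \mathscr S=\{s_\theta:\theta\in\mathscr W\}.$$
We call $s_\theta$ the *rest point*. It is all that a controller sees of the equilibrium, and many values of $\theta$ may share it.

A *triple* $(x,u,y)$ consists of a locally absolutely continuous $x$ with $\dot x\in\mathcal L_{2e}$ and of $u,y\in\mathcal L_{2e}$. We write $z=(x,u)$. The *residual* of a triple is
$$d_\theta(x,u,y)=(\dot x,y)-F(x,u,\theta). \tag{2}$$
It is the disturbance that explains the triple when $w\equiv\theta$, and it is $L$-Lipschitz in $(u,y)$. We write $d_\theta(x,s)$ when $(u,y)$ equals a constant $s$.

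### B. Controllers and gain

A *controller* is a causal map $K:\mathcal L_{2e}\to\mathcal L_{2e}$. A triple is *closed-loop* if $u=Ky$. The controller is *well-posed* if (1) with $u=Ky$ has a unique solution for all $x(0)$ and all $w,d\in\mathcal L_{2e}$. It is *delayed* if, for some $\vartheta>0$ and all $t\geq0$, the values of $y$ on $[0,t]$ determine $u$ on $[0,t+\vartheta]$. Delayed controllers are well-posed, by the method of steps.

**Definition 1 (Finite US gain).** A controller achieves a finite US gain if there are $\gamma\ge0$ and a finite-valued bias $\zeta\geq0$ such that
$$\|z-z_\theta\|_T\le\gamma\|d_\theta\|_T+\zeta(x(0),\theta) \tag{3}$$
for all $\theta\in\mathscr W$, all $T\ge0$ and all closed-loop triples.

Every solution of (1) satisfies $|d_\theta|\le L|w-\theta|+|d|$. Hence, up to the value of $\gamma$, (3) is the US $\mathcal L_2$-gain of [1, Def. 3] from $(w,d)$ to $(x,u)$, taken at the constant inputs $(\theta,0)$. Every Lipschitz performance output inherits such a bound. If $d_\theta\in\mathcal L_2$, then $x-x_\theta$ and $\dot x$ are in $\mathcal L_2$, so $x(t)\to x_\theta$.

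Well-posedness costs only a constant factor.

**Lemma 1 (Delay).** Let $K$ satisfy (3), and fix $y_0\in\mathbb R^{n_y}$. Then a delayed controller satisfies (3) with gain $2(1+L)\gamma$ and bias $2\zeta+2\gamma(L|x(0)-x_\theta|+|y_0-y_\theta|)$.

*Proof:* See Appendix A.

## III. Solvability

### A. Necessary and sufficient conditions

The first condition says that the problem can be solved when the equilibrium is known.

**(PS) Pointwise solvability.** There is a $\gamma_0$ such that, for each $\theta\in\mathscr W$, some controller $K_\theta$ achieves
$$\|z-z_\theta\|_T\le\gamma_0\big(\|d_\theta\|_T+|x(0)-x_\theta|\big) \tag{4}$$
for all $T$ and all closed-loop triples.

The controllers $K_\theta$ may be unrelated to each other, and $K_\theta$ need not work for any other constant input. The second condition says that the plant cannot stay at a wrong rest point without a sustained disturbance.

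**(NR) Non-resonance.** There is a $\gamma_0$ such that
$$\sqrt T\,|s-s_\theta|\le\gamma_0\|d_\theta(x,s)\|_T \tag{5}$$
for all $\theta\in\mathscr W$, all $s\in\mathscr S$, all $T>0$ and all $x$ with $x(0)=x(T)$.

Constant $x$ gives a static condition. Periodic $x$ also excludes oscillations that are invisible at the output.

**Theorem 1 (Solvability).** Under Assumption 1, the following are equivalent.

- (a) Some controller achieves a finite US gain.
- (b) Conditions (PS) and (NR) hold.
- (c) There is a $\gamma$ such that, for each $\theta_0\in\mathscr W$, one well-posed controller achieves
$$\|z-z_\theta\|_T\le\gamma\big(\|d_\theta\|_T+|x(0)-x_\theta|+|\theta-\theta_0|\big) \tag{6}$$
for all $\theta\in\mathscr W$, all $T$ and all closed-loop triples.

*Proof:* See Appendix E.

In (c), $\theta_0$ is an initial guess. The true $\theta$ may be arbitrarily far from it, and the controller need never identify $\theta$.

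### B. Conditions on the velocity form

Let $F\in\mathcal C_1$, and let $A_v=\partial f/\partial x$, $B_v=\partial f/\partial u$ and $C_v=\partial h/\partial x$. These are the matrices of the velocity form in [1]. Split $y=(y_1,y_2)$, where $y_1\in\mathbb R^{n_u}$ is the tracking error and $y_2$ may be empty. Let $h_1$ and $C_{v,1}$ be the corresponding rows of $h$ and $C_v$.

**Corollary 1 (Global offset-free control).** Suppose that there are constant matrices $X\succ0$, $Y\succ0$, $K_s$, $K_o$ and a number $\kappa_0>0$ such that, at all $(x,u,w)$,
$$\operatorname{He}\big(X(A_v+B_vK_s)\big)\preceq-I,\qquad \operatorname{He}\big(Y(A_v+K_oC_v)\big)\preceq-I,\qquad \sigma_{\min}\begin{bmatrix}A_v&B_v\\ C_{v,1}&0\end{bmatrix}\ge\kappa_0. \tag{7}$$
Then each $\theta\in\mathbb R^{n_w}$ has a unique equilibrium with $y_1=0$, and these equilibria satisfy (PS) and (NR). Hence one well-posed controller achieves (6). It gives $y_1(t)\to0$ for every initial state and every constant $w$ when $d=0$.

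*Proof:* See Appendix F.

The first two conditions are quadratic stabilizability and detectability [10]. Over a polytope of Jacobians, they become two uncoupled sets of linear matrix inequalities after the usual changes of variables. For a linear plant, (7) reduces to the three conditions of [5].

## IV. Controller Construction

We work under (NR) and a weaker form of (PS).

**(PS′)** There is a $\gamma_0$ such that, for each $\theta$ and each $\varepsilon>0$, some controller satisfies (4) with $\varepsilon$ added to the right-hand side.

By Lemma 1, we can enlarge $\gamma_0$ and take these controllers to be delayed. We use the same $\gamma_0$ in (NR).

### A. Distance to the equilibrium

**Lemma 2 (Error estimate).** Assume (PS′) and (NR). There are $\tau\ge1$ and $c>0$ such that, for all $\theta\in\mathscr W$, all $s\in\mathscr S$ and all triples, the error $e(t)=|x(t)-x_\theta|+|s-s_\theta|$ satisfies
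$$e(\tau)\le\tfrac12e(0)+c\big(\|(u,y)-s\|_\tau+\|d_\theta(x,u,y)\|_\tau\big). \tag{8}$$
Moreover, $\theta\mapsto a_\theta$ and $\theta\mapsto s_\theta$ are Lipschitz.

*Proof:* See Appendix B.

### B. A finite library

Fix, in this order,
$$M=5\gamma_0+2,\qquad M'=(L+1)M+3,\qquad \text{an integer } n>4(4+2cM')^2,$$
$$H=n\tau,\qquad R_0=\big(2+\sqrt H(LM+2)\big)\exp(LH).$$
Next choose $R\ge R_0$ large and $\delta\in(0,1)$ small, so that
$$\kappa:=\delta H+2L(R_0^2H+M^2)/R\quad\text{satisfies}\quad \sqrt H(L\kappa+\delta)\le1. \tag{9}$$

The plant around $z_\theta$ at amplitude $\rho>0$ is described by
$$F_{\theta,\rho}(\xi,v)=\rho^{-1}\Delta_{a_\theta}F(\rho\xi,\rho v,0).$$
These maps are $L$-Lipschitz and vanish at the origin. Let $\operatorname{dist}$ denote the uniform distance on the ball $|(\xi,v)|\le R$. By the Arzelà–Ascoli theorem, finitely many of them, $G_i=F_{\theta_i,\rho_i}$ for $i=1,\dots,N_1$, form a $\delta/3$-net of the whole family.

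Take the controller of (PS′) for $\theta_i$ and $\varepsilon=\rho_i$. Center it at $s_{\theta_i}$ and rescale it by $\rho_i$. The result is a delayed controller $K_i$ such that $v=K_i\eta$ implies
$$\|(\xi,v)\|_T\le\gamma_0\big(\|(\dot\xi,\eta)-G_i(\xi,v)\|_T+|\xi(0)|\big)+1. \tag{10}$$

For each *level* $\ell\in\mathbb Z$, put $\rho=2^\ell$ and tile $\mathbb R^{n_u+n_y}$ by half-open cubes of diameter $\delta\rho/2$. Color the cubes periodically, so that distinct cubes of one color are more than $6\rho$ apart. The number $N_2$ of colors can be taken independent of $\ell$. A *pointer* is a pair $(i,\sigma)$ of a library index and a color. Fix a cyclic order on the $N=N_1N_2$ pointers.

### C. The supervisor

The supervisor stores an *anchor* $s\in\mathscr S$, an error estimate $\hat e\ge0$, and one pointer $\pi_\ell$ for each level. It works in stages, each of which consists of at most $n$ windows of length $\tau$. If $\hat e>0$, a stage proceeds as follows.

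1. Choose $\rho=2^\ell$ with $\rho/2<\hat e\le\rho$, and read $(i,\sigma)=\pi_\ell$.
2. By a fixed rule, choose $s'=(u',y')\in\mathscr S$ of color $\sigma$ with $|s'-s|\le3\rho$. If there is none, put $s'=s$.
3. Restart $K_i$ and apply $u=u'+\rho K_i\big((y-y')/\rho\big)$. If the $\mathcal L_2$-norm of $u-u'$ over the stage reaches $M\rho$, apply $u=u'$ for the rest of the stage.
4. Put $\hat e^0=\hat e+|s'-s|$. After the $k$-th window $I_k$, compute
$$\hat e^{k}=\tfrac12\hat e^{k-1}+c\|(u,y)-s'\|_{I_k}. \tag{11}$$
5. Stop with *success* at the first $k\geq1$ with $\hat e^k\le\rho/2$. If this has not happened by $k=n$, stop with *failure* and advance $\pi_\ell$ by one position. In both cases, the new anchor is $s'$ and the new estimate is $\hat e^k$.

If $\hat e=0$, the stage is *idle*. We then put $\rho=0$ and $s'=s$, apply $u=u'$ for one window, and update $\hat e$ by (11).

Each stage lasts at least $\tau$ and uses a delayed controller, so the supervisor is well-posed. Keeping one cyclic pointer per site resembles the walk in [27].

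### D. Analysis of the supervisor

Fix the true $\theta$ and a closed-loop triple, and write $d=d_\theta$. Let $e$ be the error of Lemma 2 for the current anchor. Define
$$\nu(0)=e(0),\qquad \nu((k+1)\tau)=\tfrac12\nu(k\tau)+c\|d\|_{[k\tau,(k+1)\tau]}.$$
Let stage $j$ occupy $[t_j,t_{j+1}]$ and have amplitude $\rho_j$. Put $\mu_j=\nu(t_j)+\|d\|_{[t_j,t_{j+1}]}$.

Changing the anchor increases $e$ by at most $|s'-s|$, which is added to $\hat e$ in Step 4. Thus (8) and (11) give $e\le\hat e+\nu$ at all window boundaries. In particular,
$$e(t_j)\le\rho_j+\nu(t_j),\qquad \sum_j\mu_j^2\le C\big(e(0)^2+\|d\|_{[0,\infty)}^2\big). \tag{12}$$
On stage $j$, the $\mathcal L_2$-norm of $u-u_\theta$ is at most $M\rho_j+\sqrt H(3\rho_j+e(t_j))$. Grönwall's inequality and (11) therefore give a constant $c_1\ge1$ such that, whatever the pointers are,
$$\sup_{[t_j,t_{j+1}]}|x-x_\theta|+\|z-z_\theta\|_{[t_j,t_{j+1}]}+\rho_{j+1}\le c_1(\rho_j+\mu_j). \tag{13}$$
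Fix an integer $D$ with $2^D\ge2c_1$.

Call $(i,\sigma)$ *correct* at level $\ell$ if, with $\rho=2^\ell$, we have $\operatorname{dist}(F_{\theta,\rho},G_i)\le\delta$ and some point of $\mathscr S$ of color $\sigma$ lies within $\delta\rho/2$ of $s_\theta$. Every level has a correct pointer. Correctness does not depend on time.

**Lemma 3 (One stage).** A non-idle stage with a correct pointer and $\mu_j\le\rho_j$ succeeds.

*Proof:* See Appendix C.

**Lemma 4 (Many stages).** Consider consecutive stages $j=0,\dots,J-1$, and let $\rho_*=2^{\ell_*}\ge\max\{\rho_0,\mu_0,\dots,\mu_{J-1}\}$. If the pointers at levels $\ell_*+1,\dots,\ell_*+D$ are correct at the start, then
$$\sum_{j=0}^J\rho_j^2\le C\Big(\rho_*^2+\sum_{j=0}^{J-1}\mu_j^2\Big).$$

*Proof:* See Appendix D.

Thus $D$ consecutive correct pointers form a barrier that the amplitude cannot cross. For Theorem 1, we place such a barrier at amplitudes above $|\theta-\theta_0|$, where the initial guess is accurate in relative terms.

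## V. Universal Shifted Stability and Bias

### A. Scale-predictable maps

The bias in (6) need not vanish when the loop starts at rest, since $s_\theta=s_{\theta_0}$ does not imply $\theta=\theta_0$. US dissipativity [1, Def. 2] requires more, because its storage function vanishes at every equilibrium. To remove the bias, we need barriers at all amplitudes.

**Definition 2 (Scale predictability).** A Lipschitz map $\varphi:\mathbb R^p\to\mathbb R^q$ is *scale-predictable on* $\mathscr A\subseteq\mathbb R^p$ if for every $\Lambda>1$ there is an integer $m$ with the following property. For every $r>0$, with $r_k=\Lambda^kr$, there are maps $g_1,\dots,g_m$ such that each $a\in\mathscr A$ has an index $k\in\{1,\dots,m\}$ with
$$|\Delta_a\varphi(\xi)-g_k(\xi)|\le r_{k-1}\quad\text{for all }|\xi|\le r_k. \tag{14}$$
If no set is mentioned, then $\mathscr A=\mathbb R^p$.

In words, we may guess the shape of $\varphi$ once at each of $m$ successive scales. Wherever the base point lies, at least one guess must be right.

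**Proposition 1 (Predictable maps).** Let $\varphi$ and $\psi$ be Lipschitz.

- (i) If $\varphi$ is semialgebraic, it is scale-predictable.
- (ii) If $\varphi\in\mathcal C_1$, it is scale-predictable on every bounded set. If $\varphi$ is also bounded and $D\varphi$ is uniformly continuous, it is scale-predictable on $\mathbb R^p$.
- (iii) If $\varphi$ and $\psi$ are scale-predictable, so are $(\varphi,\psi)$ and $\psi\circ\varphi$.

*Proof:* See Appendix G.

This covers every finite feedforward interconnection of linear maps, saturations, dead zones, ReLU, $\sin$ and $\tanh$.

### B. Uniform exponential stability

**Theorem 2 (Stability without bias).** Assume (PS) and (NR), and let $F$ be scale-predictable on $\{a_\theta:\theta\in\mathscr W\}$. Then there are $\gamma,\lambda>0$ such that, for each $s_0\in\mathscr S$, one well-posed controller achieves
$$\|z-z_\theta\|_T\le\gamma\big(\|d_\theta\|_T+e_0\big), \tag{15}$$
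$$|x(T)-x_\theta|\le\gamma\big(\exp(-\lambda T)\,e_0+\|\exp(-\lambda(T-\cdot))\,d_\theta\|_T\big) \tag{16}$$
for all $\theta\in\mathscr W$, all $T$ and all closed-loop triples. Here $e_0=|x(0)-x_\theta|+|s_0-s_\theta|$.

*Proof:* See Appendix H.

By Lemma 2 and Proposition 1(ii), the predictability hypothesis always holds when $F\in\mathcal C_1$ and $\mathscr W$ is bounded.

### C. Exactness

At rest, (15) gives the bias-free bound
$$\|z-z_\theta\|_T\le\gamma\|d_\theta\|_T\quad\text{whenever } s_\theta=s_0\text{ and }x(0)=x_\theta. \tag{17}$$
Say that a plant is *built from* $\varphi$ if $F$ is obtained from $\varphi$ and Lipschitz semialgebraic maps by finitely many stackings and compositions.

**Theorem 3 (Exact condition on the nonlinearity).** For a Lipschitz map $\varphi:\mathbb R^p\to\mathbb R^q$, the following are equivalent.

- (a) $\varphi$ is scale-predictable.
- (b) The conclusion of Theorem 2 holds for every plant built from $\varphi$ that satisfies (PS) and (NR).
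- (c) For every such plant and every $s_0\in\mathscr S$, some controller achieves (17) with a finite $\gamma$.

*Proof:* See Appendix I.

This is a statement about all plants built from $\varphi$. A particular plant may admit (17) although its nonlinearity is not predictable.

The gain in Theorem 2 can be very large, and the next result shows that this is unavoidable.

**Proposition 2 (Cost of not knowing the equilibrium).** For each $p\geq1$, there is a semialgebraic plant with $p+2$ states that satisfies (PS) and (NR) with $L$ and $\gamma_0$ independent of $p$, and for which (17) forces $\gamma\ge\frac1{34}\exp(\exp(p/8))$.

*Proof:* See Appendix J.

## VI. Examples

### A. A plant for which smooth controllers fail

Consider
$$\dot x_1=x_1+u+w_1,\qquad \dot x_2=-x_2+u+w_1,\qquad y=\varphi(3x_2-x_1)-w_2, \tag{18}$$
with $\varphi(q)=3q+2\sin q$. The slope $k=\varphi'$ ranges over $[1,5]$.

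The conditions (7) hold with $y_1=y$. The gain $K_s=[-2\;\;0]$ makes the constant matrix $A_v+B_vK_s$ Hurwitz. For $K_o=[2\;\;0]^\top$ and $Y=\operatorname{diag}(1,30)$, the second condition reads $59(4k-3)\ge36k^2$, which holds on $[1,5]$. The third matrix is bounded and has determinant $-4k$. Since $F$ is scale-predictable, Theorem 2 gives global exponential offset-free control with a finite US gain.

Now take any $\mathcal C_1$ controller $\dot x_c=f_c(x_c,y)$, $u=h_c(x_c,y)$ that has an equilibrium $(x_c^*,u^*,y^*)$. For every $q\in\mathbb R$, the inputs $w_1=q/4-u^*$ and $w_2=\varphi(q)-y^*$ produce a closed-loop equilibrium with this controller state and with $3x_2-x_1=q$. Its characteristic polynomial is
$$\chi_k(\omega)=(\omega^2-1)\alpha(\omega)-k(2\omega-4)\beta(\omega),\qquad k=\varphi'(q),$$
where the polynomials $\alpha,\beta$ depend only on the controller and $x_c^*,y^*$.

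Suppose that all these equilibria are Lyapunov stable. Then no $\chi_k$ with $k\in[1,5]$ vanishes in the open right half-plane. We apply the gain-margin argument of [25]. Since $\chi_k$ is affine in $k$, the function $\chi_5/\chi_1$ omits $(-\infty,0]$ on this half-plane. Its square root therefore maps the half-plane to itself. It equals $1$ at $\omega=2$ and $\sqrt5$ at $\omega=1$. The Schwarz–Pick lemma gives $(\sqrt5-1)/(\sqrt5+1)\le1/3$, which is false.

Hence [1, Prop. 2] fails for $\mathcal C_1$ controllers that measure only $y$ and have an equilibrium. The LPV design of [1] is not of this type, since it also measures the scheduling variable.

### B. A smooth map that is not predictable

Let $(\sigma_j)_{j\in\mathbb Z}$ be a sequence of signs that contains every finite word. Let $\chi$ be a smooth bump function supported in $(0,1)$ with integral one. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(q)=\sum_j\sigma_j\chi(q-j)$. All derivatives of $\varphi$ are bounded.

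Take $\Lambda=3$, $r=1$ and any guesses $g_1,\dots,g_m$. For an integer $a$, the value $\Delta_a\varphi(r_k)$ is the sum of $r_k$ consecutive signs. Given the first $r_{k-1}$ signs, set the next $2r_{k-1}$ either all to $+1$ or all to $-1$. One of the two choices misses $g_k(r_k)$ by at least $2r_{k-1}$. The resulting word occurs at some $a$, and there all guesses are wrong.

By Theorem 3, some plant built from this $\varphi$ satisfies (PS) and (NR), but no causal controller achieves (17) for it.

## VII. Conclusions

For globally Lipschitz plants without direct feedthrough, a finite US gain by output feedback requires exactly two things: uniform solvability at each known equilibrium, and non-resonance. Scale predictability is the exact property of a nonlinearity under which the bias can always be removed and uniform exponential stability obtained.

These are existence results. The supervisor is a switching controller, its gain is not optimized, and we do not address the conjecture on velocity dissipativity in [1]. We do not know whether predictability is still needed for Theorem 2 under the stronger conditions (7). Plants that are only locally Lipschitz also remain open.

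## Appendix: Proofs

To prove a bound on $[0,T]$ for a well-posed controller, we may set the residual to zero after $T$ and work on $[0,\infty)$. We do so without further comment.

### A. Proof of Lemma 1

Choose $\vartheta\in(0,1]$ with $\gamma L^2\vartheta\le1/2$. Let $\tilde y(t)=y(t-\vartheta)$ for $t\ge\vartheta$, and $\tilde y(t)=y_0$ otherwise. The controller $u=K\tilde y$ is delayed. Write $d=d_\theta(x,u,y)$.

We have $|x(t)-x(\max\{t-\vartheta,0\})|\le\int_{\max\{t-\vartheta,0\}}^t|\dot x|$. Young's convolution inequality then gives
$$\|d_\theta(x,u,\tilde y)\|_T\le\|d\|_T+L\vartheta\|\dot x\|_T+L|x(0)-x_\theta|+|y_0-y_\theta|.$$
Also $\|\dot x\|_T\le L\|z-z_\theta\|_T+\|d\|_T$. Apply (3) to $(x,u,\tilde y)$ and move the term $\gamma L^2\vartheta\|z-z_\theta\|_T$ to the left. ∎

### B. Proof of Lemma 2

Write $\xi=x-x_\theta$. Take a delayed controller from (PS′). Let $(x^0,u^0,y^0)$ be its closed-loop trajectory with zero residual and $x^0(0)=x_\theta$. Then $(u^0,y^0)-s_\theta$ has $\mathcal L_2$-norm at most $L\varepsilon$. For every $x$, the triple $(x,u^0,y^0)$ is closed-loop. Letting $\varepsilon\to0$ gives
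$$\|\xi\|_T\le\gamma_0\big(\|d_\theta(x,s_\theta)\|_T+|\xi(0)|\big). \tag{19}$$
By time invariance, this holds on every time interval.

Since $|\dot\xi|\le L|\xi|+|d_\theta(x,s_\theta)|$ and $|\xi(T)|^2\le|\xi(0)|^2+2\|\xi\|_T\|\dot\xi\|_T$, we obtain
$$|\xi(T)|\le C\big(|\xi(0)|+\|d_\theta(x,s_\theta)\|_T\big).$$
Apply this bound from a time $t\in[0,T]$ at which $|\xi(t)|\le\|\xi\|_T/\sqrt T$, and use (19). For a sufficiently large fixed $T_1\ge1$, this gives
$$|\xi(T_1)|\le\tfrac12|\xi(0)|+C\|d_\theta(x,s_\theta)\|_{T_1}.$$

Put $\alpha=|s-s_\theta|$ and $d'=d_\theta(x,s)$, so that $|d_\theta(x,s_\theta)|\le|d'|+L\alpha$. Iterating up to $\tau=kT_1$ yields
$$|\xi(\tau)|\le2^{-k}|\xi(0)|+C\big(\|d'\|_\tau+\alpha\big), \tag{20}$$
with $C$ independent of $k$.

Extend $x$ to $[0,\tau+1]$ by the straight segment from $x(\tau)$ back to $x(0)$. On this segment, the residual with respect to $s$ is at most $C(|\xi(0)|+|\xi(\tau)|+\alpha)$. Hence (NR) and (20) give
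$$\sqrt\tau\,\alpha\le C\big(\|d'\|_\tau+e(0)\big).$$
Combining this with (20),
$$e(\tau)\le\big(2^{-k}+C/\sqrt\tau\big)e(0)+C\|d'\|_\tau .$$
Take $k$ so large that the first coefficient is at most $1/2$. Since $|d'|\le|d_\theta(x,u,y)|+L|(u,y)-s|$, we obtain (8).

Finally, apply (8) to the constant triple $(x_{\theta'},u_{\theta'},y_{\theta'})$ with $s=s_{\theta'}$. Its residual is at most $L|\theta-\theta'|$, so
$$|x_{\theta'}-x_\theta|+|s_{\theta'}-s_\theta|\le2cL\sqrt\tau\,|\theta-\theta'|.\qquad∎$$

### C. Proof of Lemma 3

Suppose that the stage fails. Then it lasts for time $H$, and we shift it to $[0,H]$. By (12), $e(0)\le2\rho$. Also $\|d\|_H\le\rho$.

*The anchor.* Let $\bar s\in\mathscr S$ have color $\sigma$ and lie within $\delta\rho/2$ of $s_\theta$. Then $|\bar s-s|\le3\rho$, so Step 2 selects an $s'$ of color $\sigma$. Since $|s'-\bar s|\le6\rho$, these points lie in the same cube. Hence $|s'-s_\theta|\le\delta\rho$.

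*Normalization.* Put $\xi=(x-x_\theta)/\rho$, $v=(u-u')/\rho$ and $\eta=(y-y')/\rho$. Then
$$(\dot\xi,\eta)=F_{\theta,\rho}(\xi,v)+\tilde d,\qquad |\tilde d|\le|d|/\rho+L\delta.$$
By (9) and $H\ge1$, we have $L\delta\sqrt H\le1$, so $\|\tilde d\|_H\le2$. Step 3 ensures $\|v\|_H\le M$. Since $|\xi(0)|\le2$, Grönwall's inequality gives $|\xi|\le R_0$ on $[0,H]$.

*Model mismatch.* Let $(m_x,m_y)=(F_{\theta,\rho}-G_i)(\xi,v)$. The output component does not depend on $v$, so $|m_y|\le\delta$. The input $v$ need not be bounded. However, both maps are $L$-Lipschitz and vanish at the origin, so
$$|m_x|\le\delta+2L|(\xi,v)|^2/R.$$
Hence $\int_0^H|m_x|\le\kappa$. Define $\bar\xi(t)=\xi(t)-\int_0^tm_x$. Then
$$(\dot{\bar\xi},\eta)-G_i(\bar\xi,v)=G_i(\xi,v)-G_i(\bar\xi,v)+(0,m_y)+\tilde d.$$
By (9), the right-hand side has norm at most $\sqrt H(L\kappa+\delta)+2\le3$ on $[0,H]$.

*Conclusion.* Until the cutoff in Step 3, we have $v=K_i\eta$. Thus (10) gives $\|(\bar\xi,v)\|_t\le5\gamma_0+1<M$ up to that time. The cutoff is therefore never reached, and the bound holds on $[0,H]$. It follows that $\|\eta\|_H\le LM+3$, so $\|(u,y)-s'\|_H\le M'\rho$. Since $\hat e^0\le4\rho$, the recursion (11) gives
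$$\Big(\sum_{k=1}^n(\hat e^k)^2\Big)^{1/2}\le(4+2cM')\rho<\sqrt n\,\rho/2.$$
Hence some $\hat e^k$ is at most $\rho/2$, which contradicts failure. ∎

### D. Proof of Lemma 4

We first show by induction that $\rho_j\le2^D\rho_*$ and that the $D$ given pointers never move. If $\rho_j\le\rho_*$, then (13) gives $\rho_{j+1}\le2c_1\rho_*\le2^D\rho_*$. Otherwise, the stage uses one of the given pointers, and $\mu_j\le\rho_j$. By Lemma 3 it succeeds, so the pointer stays and $\rho_{j+1}\le\rho_j/2$.

Among any $N$ consecutive failures at one level $\ell$, one uses a correct pointer. By Lemma 3, that stage has $\mu_j>2^\ell$. The number of failures at level $\ell$ is therefore at most $N(1+n_\ell)$, where $n_\ell$ counts the stages at this level with $\mu_j>2^\ell$. Summing over the levels gives
$$\sum_{\text{failures}}\rho_j^2\le N\Big(\sum_{\ell\le\ell_*+D}4^\ell+\sum_j\mu_j^2\Big)\le C\Big(\rho_*^2+\sum_j\mu_j^2\Big).$$

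After a success, $\rho_{j+1}^2\le\rho_j^2/4$. After any other stage, $\rho_{j+1}^2\le2c_1^2(\rho_j^2+\mu_j^2)$, where $\rho_j=0$ if the stage is idle. Summing over $j$ and absorbing $\frac14\sum\rho_j^2$ on the left proves the claim. ∎

### E. Proof of Theorem 1

We show that (a) implies (NR) and (PS′), and that these two imply (c). This suffices, because (PS) implies (PS′), while (c) implies (a) and, with $\theta_0=\theta$, also (PS). By Lemma 1, we may assume that the controller $K$ in (a) is delayed.

*(a) implies (NR).* Let $s=s_{\theta'}$. Let $(x^0,u^0,y^0)$ be the closed-loop trajectory with $w\equiv\theta'$, $d=0$ and $x^0(0)=x_{\theta'}$. By (3), $(u^0,y^0)-s\in\mathcal L_2$.

Take any $x$ with $x(0)=x(T)$ and extend it periodically. Apply (3) for $\theta$ to the closed-loop triple $(x,u^0,y^0)$ on $[0,kT]$. Divide by $\sqrt k$ and let $k\to\infty$. This gives
$$\|(x,u_{\theta'})-z_\theta\|_T\le\gamma\|d_\theta(x,s)\|_T.$$
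Since $|y_{\theta'}-y_\theta|\le|d_\theta(x,s)|+L|x-x_\theta|$, inequality (5) follows with $\gamma_0=1+(L+1)\gamma$.

*(a) implies (PS′).* We adapt the available-storage argument of [22]. Fix $\theta$ and $\varepsilon>0$. Call a closed-loop triple on $[0,T]$ a *cycle* if $x(0)=x(T)=x_\theta$. Its value is
$$\|z-z_\theta\|_T^2-2\gamma^2\|d_\theta\|_T^2.$$
By (3), all values are at most $2\zeta(x_\theta,\theta)^2$. Choose a cycle whose value is within $\varepsilon^2$ of the supremum. Let $K'$ be the continuation of $K$ after it has received the measurement of this cycle. Concatenation shows that every cycle of $K'$ has value at most $\varepsilon^2$.

Now take any closed-loop triple of $K'$ on $[0,T]$ with $x(0)=x_\theta$, and continue it with zero residual. Applying (3) to its concatenation with the chosen cycle gives $x(t)\to x_\theta$. For large $T'$, subtract $(t-T'+1)(x(T')-x_\theta)$ from $x$ on $[T'-1,T']$, leaving $u$ and $y$ unchanged. This produces a cycle. The changes in $z$ and $d_\theta$ tend to zero in $\mathcal L_2$ as $T'\to\infty$. Hence
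$$\|z-z_\theta\|_T\le\sqrt2\gamma\|d_\theta\|_T+\varepsilon\qquad\text{if }x(0)=x_\theta. \tag{21}$$

To allow other initial states, let $(x^0,u^0,y^0)$ be the trajectory of $K'$ on $[0,1]$ with zero residual and $x^0(0)=x_\theta$. By (21), $|x^0(1)-x_\theta|\le L\varepsilon$. Let $K''$ be the continuation of $K'$ after $y^0$. Any closed-loop triple of $K''$ can be preceded by
$$\big(x^0(t)+t\,(x(0)-x^0(1)),\ u^0(t),\ y^0(t)\big),\qquad t\in[0,1],$$
whose residual is at most $(1+L)|x(0)-x^0(1)|$. By (21), $K''$ achieves
$$\|z-z_\theta\|_T\le\sqrt2\gamma\big(\|d_\theta\|_T+(1+L)(|x(0)-x_\theta|+L\varepsilon)\big)+\varepsilon.$$
Since $\varepsilon$ is arbitrary, (PS′) holds.

*(PS′) and (NR) imply (c).* Start the supervisor with $s=s_{\theta_0}$ and $\hat e=0$. At level $\ell$, choose an initial pointer $(i,\sigma)$ such that $\operatorname{dist}(F_{\theta_0,2^\ell},G_i)\le\delta/3$ and $\sigma$ is the color of $s_{\theta_0}$. By Lemma 2,
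$$\operatorname{dist}(F_{\theta,\rho},F_{\theta_0,\rho})\le2L|a_\theta-a_{\theta_0}|/\rho\le C|\theta-\theta_0|/\rho,\qquad |s_\theta-s_{\theta_0}|\le C|\theta-\theta_0|.$$
So the initial pointers are correct at all levels with $2^\ell\ge C|\theta-\theta_0|$.

Let $E$ be any positive number that is at least $\|d\|_{[0,\infty)}+|x(0)-x_\theta|+|\theta-\theta_0|$. By (12), $\sum\mu_j^2\le CE^2$. Lemma 4 therefore applies for every $J$ with some $\rho_*\le CE$, and gives $\sum\rho_j^2\le CE^2$. Squaring and summing (13) proves (6). ∎

### F. Proof of Corollary 1

By Hadamard's theorem, a $\mathcal C_1$ self-map of a Euclidean space whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $\Phi_\theta(x,u)=(f(x,u,\theta),h_1(x,\theta))$ has a $\kappa_0^{-1}$-Lipschitz inverse. Put $z_\theta=\Phi_\theta^{-1}(0)$.

*Condition (PS).* For known $\theta$, use the standard observer-based controller [10]
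$$\dot{\hat x}=f(\hat x,u,\theta)+K_o\big(h(\hat x,\theta)-y\big),\qquad u=u_\theta+K_s(\hat x-x_\theta),\qquad \hat x(0)=x_\theta.$$
Put $\tilde x=\hat x-x$ and $\hat\xi=\hat x-x_\theta$. Integrating (7) along line segments gives
$$\tfrac{d}{dt}\tilde x^\top Y\tilde x\le-|\tilde x|^2+C|\tilde x||d_\theta|,\qquad \tfrac{d}{dt}\hat\xi^\top X\hat\xi\le-|\hat\xi|^2+C|\hat\xi|\big(|\tilde x|+|d_\theta|\big).$$
These two inequalities imply (4), uniformly in $\theta$.

*Condition (NR).* Let $s=(u',y')\in\mathscr S$, so that $y_1'=0$. Define $g(x)=f(x,u',\theta)+K_o(h(x,\theta)-y')$. By (7), $-Yg$ is strongly monotone, so $g$ has a unique zero $\bar x$. With $(d_x,d_y)=d_\theta(x,s)$, we have $\dot x=g(x)+d_x+K_od_y$.

If $x(0)=x(T)$, integrating the derivative of $(x-\bar x)^\top Y(x-\bar x)$ gives $\|x-\bar x\|_T\le C\|d_\theta\|_T$. Therefore $\alpha=|h(\bar x,\theta)-y'|$ satisfies $\sqrt T\alpha\le C\|d_\theta\|_T$.

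Since $g(\bar x)=0$ and $y_1'=0$, we have $|\Phi_\theta(\bar x,u')|\le C\alpha$. Hence $|(\bar x,u')-z_\theta|\le C\alpha$, and then $|y'-y_\theta|\le C\alpha$. This proves (5). The remaining claims follow from Theorem 1. ∎

### G. Proof of Proposition 1

Fix $\Lambda>1$, and let $L\geq1$ be a Lipschitz constant of the maps involved.

*(i)* Let $\mathcal E$ be a finite $1/(4L\Lambda)$-net of the unit ball, and put $\varepsilon=1/(2\Lambda\sqrt q)$. The *type* of $a$ at scale $k$ is the list of integers
$$\big\lfloor\Delta_a\varphi_i(r_k\omega)/(\varepsilon r_k)\big\rfloor,\qquad \omega\in\mathcal E,\quad i=1,\dots,q.$$
There are at most $N_0$ types, with $N_0$ independent of $k$ and $r$. If $a$ and $a'$ have the same type at scale $k$, then $|\Delta_a\varphi-\Delta_{a'}\varphi|\le r_{k-1}$ on the ball of radius $r_k$.

By quantifier elimination, the condition $\Delta_a\varphi_i(\xi)\ge t$ is a Boolean combination of sign conditions on finitely many fixed polynomials in $(a,\xi,t)$. The types at scales $1,\dots,m$ are thus determined by the signs of $O(m)$ polynomials in $a$ of bounded degree. For fixed degree and dimension $p$, any $n'$ polynomials realize $O((n')^p)$ sign patterns [24]. So there are at most $Cm^p$ sequences of types, uniformly in $r$.

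We now use a majority rule, as in [23]. For $k=1,\dots,m$, choose the most frequent type at scale $k$ among the sequences not yet matched. Put $g_k=\Delta_{a_k}\varphi$ for a point $a_k$ of that type. At most $Cm^p(1-1/N_0)^m$ sequences remain unmatched, and this is less than one for large $m$.

*(ii)* In both cases, $|\Delta_a\varphi-\Delta_{a'}\varphi|$ is bounded by a constant $c_2$ for $a,a'\in\mathscr A$. There is also a $\rho_->0$ such that
$$|\Delta_a\varphi(\xi)-D\varphi(a)\xi|\le|\xi|/(2\Lambda)\qquad\text{for }a\in\mathscr A,\ |\xi|\le\rho_-.$$
Let $A_1,\dots,A_{N_0}$ be a $1/(2\Lambda)$-net of the Jacobians in the operator norm. Choose $m>N_0$ with $\Lambda^{m-1-N_0}\rho_-\ge c_2$.

If $r_{N_0}\le\rho_-$, take $g_k(\xi)=A_k\xi$ for $k\le N_0$. Otherwise $r_{m-1}\ge c_2$, and $g_m=\Delta_{a'}\varphi$ works for any fixed $a'\in\mathscr A$.

*(iii)* Let $m_\psi$ be the number of guesses for $\psi$ at ratio $\Lambda$. Take guesses for $\varphi$ at ratio $\Lambda^{m_\psi}$. A right guess for $\varphi$ is then right on a whole block of $m_\psi$ consecutive scales of ratio $\Lambda$. In each block, use a full sequence of guesses for $\psi$. For any two base points, both guesses $g^\varphi_k$ and $g^\psi_k$ are then right at some common scale $k$.

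At that scale, the stacked guess has error at most $2r_{k-1}$. For the composition, note that $\Delta_a(\psi\circ\varphi)=\Delta_{\varphi(a)}\psi\circ\Delta_a\varphi$. If $\Lambda\ge L+1$ and $|\xi|\le r_k/(L+1)$, then $|g_k^\varphi(\xi)|\le r_k$. So $g_k^\psi\circ g_k^\varphi$ has error at most $(L+1)r_{k-1}$ on that ball.

To remove the factor $L+1$, choose an integer $b$ with $\Lambda^b\ge L+1$ and apply the construction at ratio $\Lambda^{2b+1}$. A right guess with index $k$ then satisfies (14) at ratio $\Lambda$ with index $(2b+1)(k-1)+b+1$. ∎

### H. Proof of Theorem 2

*Initializing the pointers.* Take $\Lambda=3\cdot2^DR/\delta$, and let $m$ be as in Definition 2. Using the base scales $r=\Lambda^{ml}$ for $l\in\mathbb Z$, we obtain a guess $g_k$ for each scale $\Lambda^k$, $k\in\mathbb Z$. For every $\theta$, each block $\{ml+1,\dots,ml+m\}$ contains an index whose guess is right for $a_\theta$.

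The intervals $[3\Lambda^{k-1}/\delta,\ \Lambda^k/R]$ are disjoint, and each contains at least $D$ powers of two. For $\rho=2^\ell$ in the $k$-th interval, choose the index $i$ for which $G_i$ is closest to $\rho^{-1}g_k(\rho\xi,\rho v,0)$. At the other levels, choose $i$ arbitrarily. At every level, let $\sigma$ be the color of the current anchor $s$.

If $g_k$ is right, its rescaled version is within $\delta/3$ of $F_{\theta,\rho}$. It is then within $2\delta/3$ of the chosen $G_i$, so $\operatorname{dist}(F_{\theta,\rho},G_i)\le\delta$. The color is correct whenever $\rho\ge2|s-s_\theta|/\delta$.

Consider $J$ stages that follow such an initialization, and number them from zero. By (12), $|s-s_\theta|\le\rho_0+\mu_0$. Let $\rho^\sharp$ be any positive number that is at least $(2/\delta)(\rho_0+\max_j\mu_j)$. The first block with $\Lambda^{ml}\ge2\rho^\sharp$ supplies $D$ consecutive correct pointers, with $\rho^\sharp\le\rho_*\le2\Lambda^{2m}\rho^\sharp$. Lemma 4 gives a constant $c_3$, independent of $J$, such that
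$$\sum_{j=0}^J\rho_j^2\le c_3\Big(\rho_0^2+\sum_{j<J}\mu_j^2\Big). \tag{22}$$

*Epochs.* Fix an integer $J_0\ge8c_3$. Start with $s=s_0$ and $\hat e=0$, and group the stages into epochs. Initialize the pointers as above at the start of each epoch. End the epoch after the first stage that leaves the amplitude at most half of its starting value, or else after $J_0$ stages.

For epoch $l$, let $\rho^{(l)}$ and $\nu^{(l)}$ be the starting values. Let $\bar\mu_l^2$ be the sum of the $\mu_j^2$, and let $\bar d_l$ be the norm of $d$ on the epoch. If the amplitude is not halved, (22) gives
$$J_0(\rho^{(l)})^2/4\le c_3\big((\rho^{(l)})^2+\bar\mu_l^2\big).$$
Then $\rho^{(l)}\le\bar\mu_l$, and (22) gives $\rho^{(l+1)}\le\sqrt{2c_3}\,\bar\mu_l$. In either case,
$$\rho^{(l+1)}\le\tfrac12\rho^{(l)}+C\bar\mu_l,\qquad \bar\mu_l\le C(\nu^{(l)}+\bar d_l),\qquad \nu^{(l+1)}\le\tfrac12\nu^{(l)}+C\bar d_l.$$
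For a sufficiently large constant $c_4$, the quantity $V_l=\rho^{(l)}+c_4\nu^{(l)}$ therefore satisfies
$$V_{l+1}\le\tfrac34V_l+C\bar d_l,\qquad V_0=c_4e_0.$$

By (13) and (22), both $\sup|x-x_\theta|$ and the $\mathcal L_2$-norm of $z-z_\theta$ on epoch $l$ are at most $C(V_l+\bar d_l)$. Summing squares gives (15). Each epoch lasts at most $J_0H$, so (16) follows for $\lambda$ with $\exp(2\lambda J_0H)=4/3$. ∎

### I. Proof of Theorem 3

Proposition 1 and Theorem 2 show that (a) implies (b), and (b) clearly implies (c). Suppose that $\varphi$ is not scale-predictable. Let $\Lambda$ be a ratio for which Definition 2 fails, and let $L_\varphi\geq1$ be a Lipschitz constant of $\varphi$.

*The plant.* Choose $0<\varepsilon\le\min\{1/(8L_\varphi\Lambda),\log\Lambda\}$ and a finite $\varepsilon$-net $\mathcal E$ of the unit ball. Put $\Psi(a,v)=(\Delta_a\varphi(v\omega))_{\omega\in\mathcal E}$ for $v\in\mathbb R$, and $\beta=24\Lambda^3/\varepsilon$. Consider
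$$\begin{aligned}\dot a&=-a+w, &\qquad \dot b&=-b+\beta|u-\Psi(a,v)|,\\ \dot v&=-v+2\max\{0,\min\{v,b\}\}, &\qquad y&=v.\end{aligned} \tag{23}$$
Take $\mathscr W=\mathbb R^p$, $x_\theta=(\theta,0,0)$ and $u_\theta=0$. This plant is built from $\varphi$.

All rest points are zero, so (NR) holds. For known $\theta$, use $u=\Psi(\theta,y)$. Then
$$|u-\Psi(a,v)|\le C(|a-\theta|+|d_y|),\qquad |u|\le C|y|,\qquad 0\le\max\{0,\min\{v,b\}\}\le|b|.$$
So $a-\theta$, $b$ and $v$ form a cascade of stable first-order systems, and (PS) holds.

*Turning a controller into guesses.* Let $K$ be any controller, and fix $m$. Choose $r>0$ for which no $m$ guesses suffice. Put $t_k=1+k\log\Lambda$. Let $y(t)=rt$ on $[0,1]$ and $y(t)=r\exp(t-1)$ afterwards, so that $y(t_k)=r_k$. Let $u=Ky$, and define
$$E_k(a)=\int_{t_k-\varepsilon}^{t_k}|u-\Psi(a,y)|\,dt,\qquad k=1,\dots,m.$$
Choose $a_k$ with $E_k(a_k)\le\inf E_k+\varepsilon r_{k-1}/4$. By the choice of $r$, there is a $\theta$ for which all the guesses $g_k=\Delta_{a_k}\varphi$ are wrong.

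On $[t_k-\varepsilon,t_k]$, we have $(1-\varepsilon)r_k\le y\le r_k$. So the points $y\omega$ with $\omega\in\mathcal E$ form a $2\varepsilon r_k$-net of the ball of radius $r_k$. The map $\Delta_\theta\varphi-g_k$ is $2L_\varphi$-Lipschitz, and its norm exceeds $r_{k-1}$ somewhere on this ball. Hence
$$|\Psi(\theta,y)-\Psi(a_k,y)|\ge r_{k-1}-4L_\varphi\varepsilon r_k\ge r_{k-1}/2$$
on that interval. It follows that $E_k(\theta)+E_k(a_k)\ge\varepsilon r_{k-1}/2$, and therefore $E_k(\theta)\ge\varepsilon r_{k-1}/8$.

*A trajectory with large gain.* Let $a\equiv\theta$ and $v=y$. Let $b$ solve its equation in (23) from $b(0)=0$, with the additional disturbance $2\Lambda^2r$ on $[0,1]$. Then $b\ge0$ and $b(t_0)\ge\Lambda^2r_0$. For $1\le k\le m$,
$$b(t_k)\ge\beta\exp(-\varepsilon)E_k(\theta)\ge\Lambda^2r_k.$$
Since $\dot b\ge-b$, we obtain $b\ge r_{k+1}\ge v$ on $[t_k,t_{k+1}]$ for $k=0,\dots,m$.

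So the equation for $v$ in (23) holds exactly on $[1,t_{m+1}]$. On $[0,1]$, its residual is at most $2r$. We have found a closed-loop triple with $x(0)=x_\theta$ such that, for $T=t_{m+1}$,
$$\|d_\theta\|_T\le2(\Lambda^2+1)r,\qquad \|z-z_\theta\|_T^2\ge\tfrac12(\Lambda^{2m+2}-1)r^2. \tag{24}$$
Since $m$ is arbitrary, $K$ does not satisfy (17) for any $\gamma$. Thus (c) fails. ∎

### J. Proof of Proposition 2

Use (23) with $\beta=110$, and let $\Psi(a,v)$ be the projection of $a\in\mathbb R^p$ onto the ball of radius $|v|$ around the origin. This map is semialgebraic and $1$-Lipschitz in each argument. As before, (PS) and (NR) hold, now with constants independent of $p$.

A cap of chordal radius one on the unit sphere has normalized measure at most $\exp(-p/8)$ [26, Lemma 2.2]. Hence the sphere contains a set $\Omega$ of at least $\exp(p/8)$ points at mutual distances of at least one. Let $m=\lceil\exp(p/8)\rceil-1$.

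Repeat the construction of Appendix I with $\Lambda=\exp(1)$ and $r=1$, and define
$$E_k(\omega)=\int_{t_{k-1}}^{t_k}|u-y\omega|\,dt,\qquad \omega\in\Omega.$$
For distinct $\omega,\omega'\in\Omega$, we have $E_k(\omega)+E_k(\omega')\ge r_{k-1}$. So for each $k$, at most one point has $E_k<r_{k-1}/2$. Since $\Omega$ has more than $m$ points, some $\omega\in\Omega$ has $E_k(\omega)\ge r_{k-1}/2$ for all $k\le m$.

Take $\theta=r_{m+1}\omega$, so that $\Psi(\theta,y)=y\omega$ up to time $t_{m+1}$. Since $\beta\ge2\Lambda^4$, we again get $b(t_k)\ge\beta r_{k-1}/(2\Lambda)\ge\Lambda^2r_k$. Thus (24) holds, and (17) forces
$$\gamma\ge\exp(m+1)/34\ge\exp(\exp(p/8))/34.\qquad∎$$
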